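# Approximate Solutions of Mixed Equilibrium Problems in $L^\infty$ for Uniformly Continuous Mappings That Are Compact in Measure

Claude

*Autonomous unpublished manuscript*

We first prove that the mixed equilibrium problem on the order interval $[0,1]$ of $L^\infty$ has $\varepsilon$-solutions for every $\varepsilon>0$ whenever its mapping is uniformly continuous into $L^1$ and has a range that is precompact in measure. No monotonicity is imposed on the mapping, and its range need not be weakly precompact. The other data satisfy the usual monotonicity and convexity conditions, with a pointwise Lipschitz kernel $\eta$ and with the bifunction and the convex term uniformly continuous in measure. Then we show that, among bounded absolutely convex target sets, precompactness in measure is also necessary. As a consequence, we determine all order intervals of Banach lattices on which every uniformly continuous variational inequality is approximately solvable.

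## 1. Introduction

Let $K$ be a nonempty convex subset of a real Banach space $E$. Given $\Theta:K\times K\to\mathbb R$, $A:K\to E^*$, $\eta:K\times K\to E$, and $f:K\to\mathbb R$, the mixed equilibrium problem of Chen, Song, and Wang [1] asks for $x\in K$ such that

$$\Theta(x,y)+\langle Ax,\eta(y,x)\rangle+f(y)-f(x)\ge 0,\quad\forall y\in K. \tag{1}$$

For $\Theta=0$, $f=0$, and $\eta(y,x)=y-x$, this is the variational inequality for $A$. We call $x$ an *$\varepsilon$-solution* if (1) holds with $-\varepsilon$ in place of $0$. The problem is *approximately solvable* if it has an $\varepsilon$-solution for each $\varepsilon>0$.

The following conditions on the data are customary [1, 2]:

(A1) $\Theta(x,x)=0$ for all $x$;

(A2) $\Theta(x,y)+\Theta(y,x)\le0$ for all $x,y$;

(A3) $f$ and all the functions $\Theta(x,\cdot)$ are convex;

(A4) $\eta(x,y)+\eta(y,x)=0$, and $y\mapsto\langle Av,\eta(y,x)\rangle$ is convex for all $v,x$.

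In finite dimensions, continuity of $A$ suffices to solve the variational inequality on a closed bounded $K$, by the theorem of Hartman and Stampacchia [3]. In infinite dimensions it does not, even for affine mappings on a Hilbert ball [4]. The existence theory therefore asks for compactness or for some form of monotonicity: that of Browder [5], the pseudomonotonicity of Brezis [6], or the relaxed $\eta$-$\alpha$-monotonicity

$$\langle Ax-Ay,\eta(x,y)\rangle\ge\alpha(x-y) \tag{2}$$

of Fang and Huang [7], where $\alpha$ is positively homogeneous of degree $p>1$. Ernst and Théra [8] proved that a bounded linear operator on a Hilbert space must be pseudomonotone if its variational inequalities are solvable on all closed bounded convex sets. Ricceri [9] obtained solutions for smooth nonmonotone mappings on sufficiently small Hilbert balls.

Inequality (2) alone is a mild restriction. For $\eta(x,y)=x-y$, every Hölder mapping satisfies it with $\alpha(z)=-c\|z\|^p$. The substantial assumptions in [1, 7] are that $E$ is reflexive and that $\alpha$ is weakly lower semicontinuous, which excludes this $\alpha$ in infinite dimensions. It is natural to ask what can be proved when both are removed.

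In this paper, we answer this question for two-sided pointwise constraints. A bounded sequence in $L^1$ can fail to be precompact because it oscillates or because its mass concentrates. We show that, for a uniformly continuous mapping from an order interval of $L^\infty$ into $L^1$, concentration never obstructs approximate solvability (Theorem 11). In contrast, every bounded absolutely convex set that allows oscillation contains the range of a Lipschitz counterexample (Theorem 14). Theorem 11 has no analogue on the ball of $L^2$ (Remark 17).

*Example 1.* Let $K=\{x\in L^\infty:0\le x\le1\}$.

(i) On $(0,1)$, let $h_n=2^n1_{S_n}$, where $S_n=(2^{-n},2^{1-n})$. Put $s_0=0$, $s_n(x)=\max_{m\le n}\langle h_m,x\rangle$, and

$$Ax=-\sum_{n\ge1}\big(s_n(x)-s_{n-1}(x)\big)^2h_n .$$

Then $A:K\to L^1$ is Lipschitz and its range is precompact in measure. The sequence $x_n=1_{S_n}$ is weakly null, $A0=0$, and $Ax_n=-h_n$, so $\langle Ax_n-A0,x_n\rangle=-1$. Hence $A$ is not pseudomonotone in the sense of Brezis and its range is not weakly precompact. Moreover, (2) with $\eta(x,y)=x-y$ fails for every weakly lower semicontinuous homogeneous $\alpha$.

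(ii) On an open set $O\subset\mathbb R^d$, $d\ge3$, bounded or not, let $U:K\to H^1_0(O)$ be any uniformly continuous mapping. Put $Ax=|Ux|^{q-1}Ux$ with the critical exponent $q=2d/(d-2)$. By the theorems of Sobolev and Rellich, $A:K\to L^1(O)$ is uniformly continuous and its range is precompact for local convergence in measure.

Theorem 11 applies in both cases.

The proof cuts the values of $A$ into levels according to their height, and encodes the responses to these levels as a point of an infinite product. A random perturbation of that point makes the problem finite-dimensional. Three earlier ideas enter this reduction: Kalton's interlacing argument [10], Talagrand's description of comeager sets by intervals [11], and product Markov chains with a uniform spectral gap. Such chains were used by Cheng, Cheng, and Wang [12] to show that $c_0$ fails Property (H); see also [13]. The monotone part of (1) is treated by a resolvent, as in [1, 14]. The counterexamples start from the theorem of Lin and Sternfeld [15].

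## 2. Preliminaries

Let $(\Omega,\Sigma,\lambda)$ be a probability space, $L^p=L^p(\lambda)$, and $\langle g,x\rangle=\int gx\,d\lambda$. From now on,

$$K=\{x\in L^\infty:0\le x\le1\}.$$

Convergence in measure is metrized by $d_0(g,h)=\int\min\{1,|g-h|\}\,d\lambda$. On $K$ this is the $L^1$ distance. A set is *precompact in measure* if it is totally bounded for $d_0$. A $\sigma$-finite measure reduces to this setting by a change of density, under which $d_0$ describes local convergence in measure.

For $g\in L^1$, define $\Psi g\in L^2(\Omega\times\mathbb R)$ by $(\Psi g)(\cdot,t)=1_{\{0<t<g\}}-1_{\{g<t<0\}}$. Then

$$\|\Psi g-\Psi h\|_2^2=\|g-h\|_1. \tag{3}$$

A uniformly continuous mapping on a bounded convex set is bounded. We use this without comment, together with the following lemmas.

**Lemma 2** (see [2]). *Let $C$ be a nonempty closed bounded convex subset of a reflexive Banach space. Let $\Phi:C\times C\to\mathbb R$ be continuous, satisfy (A1) and (A2), and be convex in its second variable. Then some $x\in C$ satisfies $\Phi(x,y)\ge0$ for all $y\in C$.*

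**Lemma 3** (see [16]). *A Borel mapping from a compact metrizable space into a separable metric space has a continuous restriction to some dense $G_\delta$ set.*

**Lemma 4** (see [15]). *Every noncompact closed bounded convex subset $C$ of a Banach space admits a Lipschitz mapping $R:C\to C$ with $\inf_{x\in C}\|x-Rx\|>0$.*

**Lemma 5** (see [17]). (i) *Every bounded sequence in $L^1$ has a subsequence $(g_n)$ for which there are disjoint sets $E_n$ such that $(g_n1_{\Omega\setminus E_n})$ is uniformly integrable and weakly convergent.*

(ii) *Every weakly null sequence in a Banach space whose norms are bounded away from zero has a basic subsequence.*

For an integer $k\ge1$, let $\pi$ be the probability on $\Xi=\{0,1/k,\dots,1\}$ whose masses $\pi_j=\pi(\{j/k\})$ are proportional to $4^{-j}$. Let $\xi=(\xi_l)_{l\ge1}$ have independent coordinates with law $\pi$. Then $\mathbb E\xi_l\le1/k$, and almost surely $\xi_l=1$ for infinitely many $l$.

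**Lemma 6** (compare [12]). *Let $\Phi:\Xi^{\mathbb N}\to L^1$ be bounded and Borel, with separable range. Suppose that $\|\Phi(s)-\Phi(t)\|_1\le a$ whenever $\sup_l|s_l-t_l|\le1/k$. Then*

$$\mathbb E\|\Phi(\xi)-\mathbb E\Phi(\xi)\|_1\le10a .$$

*Proof.* Consider the chain on $\Xi$ that moves one step up with probability $1/10$ and one step down with probability $4/10$, whenever these moves are possible, and otherwise stays. It is reversible for $\pi$ and stays with probability at least $1/2$. So its operator $M$ on $L^2(\pi)$ is self-adjoint and positive semidefinite.

For $\varphi:\Xi\to\mathbb R$, put $d_i=\varphi(i/k)-\varphi((i-1)/k)$. The Cauchy–Schwarz inequality gives

$$\operatorname{Var}\varphi\le\sum_j\pi_j\Big(\sum_{i\le j}d_i\Big)^2\le\sum_j\pi_j2^{j+1}\sum_{i\le j}2^{-i}d_i^2\le4\sum_i\pi_id_i^2=10\langle(I-M)\varphi,\varphi\rangle .$$

Thus the eigenvalues of $M$ on functions of mean zero lie in $[0,9/10]$.

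Let $\xi^+$ be obtained from $\xi$ by making one independent step in every coordinate. Finite tensor products of eigenfunctions of $M$ diagonalize this transition. Its eigenvalues on functions of mean zero therefore also lie in $[0,9/10]$. Hence $\operatorname{Var}F\le5\,\mathbb E\|F(\xi)-F(\xi^+)\|^2$ for square integrable $F$ with values in a Hilbert space.

Take $F=\Psi\circ\Phi$ and an independent copy $\xi'$ of $\xi$. By (3),

$$\mathbb E\|\Phi(\xi)-\mathbb E\Phi(\xi)\|_1\le\mathbb E\|\Phi(\xi)-\Phi(\xi')\|_1=2\operatorname{Var}F\le10a.\qquad\square$$

## 3. Main Results

We begin with three lemmas on infinite products. For $n\ge1$, let $P_n$ be a compact convex subset of a normed space, with $0\in P_n$ and diameter at most $1$. The set $P=\prod_nP_n$ carries the compact product topology. We also use the distance $d_\infty(u,v)=\sup_n\|u_n-v_n\|$.

Let $P_0$ be the set of finitely supported elements of $P$; it is separable for $d_\infty$. Let $B:P_0\to L^1$ be uniformly continuous for $d_\infty$, and put

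$$\omega(t)=\sup\{\|Bu-Bv\|_1:d_\infty(u,v)\le t\}.$$

**Lemma 7.** *There is a bounded mapping $\widetilde B:P\to L^1$ with separable range, Borel for the product topology, such that*

(i) *$\|\widetilde Bu-\widetilde Bv\|_1\le\omega(d_\infty(u,v))$ for all $u,v\in P$;*

(ii) *for all $u\in P$, $N\ge1$, and $\delta>0$, some $u'\in P_0$ satisfies $u'_n=u_n$ for $n\le N$ and $\|Bu'-\widetilde Bu\|_1<\delta$.*

*Proof.* The mapping $F=\Psi\circ B$ is bounded and takes values in a separable Hilbert space $H$. Let $\tau_nu$ be $u$ with its coordinates beyond $n$ replaced by $0$. For $\mathbf n=(n_1<\dots<n_k)$, put

$$u^{\mathbf n}=\frac1k\sum_{j=1}^k\tau_{n_j}u\in P_0 .$$

If $n_1<m_1<n_2<\dots<n_k<m_k$, then $d_\infty(u^{\mathbf n},u^{\mathbf m})\le1/k$, and so

$$\|Fu^{\mathbf n}-Fu^{\mathbf m}\|^2\le\omega(1/k). \tag{4}$$

Limits in the indices $n_j,m_j$ are taken along a fixed free ultrafilter on $\mathbb N$. Put $F_k(n_1,\dots,n_k)=Fu^{\mathbf n}$, and let $F_{j-1}(n_1,\dots,n_{j-1})$ be the weak limit of $F_j(n_1,\dots,n_j)$ in $n_j$. Set

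$$h_k(u)=F_0,\qquad e_j=\lim_{n_1}\cdots\lim_{n_j}\|F_j-F_{j-1}\|^2 .$$

If a bounded sequence $(a_n)$ has weak limit $a$, then $\lim\|a_n-b\|^2=\lim\|a_n-a\|^2+\|a-b\|^2$. Apply this identity to (4) in the order $m_k,n_k,\dots,m_1,n_1$. The result is $2\sum_je_j\le\omega(1/k)$. The same identity then gives

$$\lim_{n_1}\cdots\lim_{n_k}\|Fu^{\mathbf n}-h_k(u)\|^2=\sum_{j=1}^ke_j\le\omega(1/k). \tag{5}$$

Next, let $\mathbf m$ have length $kl$, and arrange the indices as

$$m_1<\dots<m_l<n_1<m_{l+1}<\dots<m_{2l}<n_2<\cdots .$$

Then (4) still holds. Taking weak limits gives $\|h_k(u)-h_{kl}(u)\|^2\le\omega(1/k)$. Comparing $h_k$ and $h_l$ with $h_{kl}$, we see that $h_k(u)$ converges in norm to some $h(u)$.

By (5), $h(u)$ is a norm limit of vectors $Fu^{\mathbf n}$ with $n_1\ge N$. By (3) and the completeness of $L^1$, $h(u)=\Psi\widetilde Bu$ for a unique $\widetilde Bu$ in the closure of $B(P_0)$, and (ii) holds. Assertion (i) follows from $d_\infty(u^{\mathbf n},v^{\mathbf n})\le d_\infty(u,v)$ and the weak lower semicontinuity of the norm.

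Finally, fix a unit vector $e\in H$. Each mapping $u\mapsto Fu^{\mathbf n}$ is continuous on $P$, so

$$\varphi_k(u)=\limsup_{n_1\to\infty}\cdots\limsup_{n_k\to\infty}\langle Fu^{\mathbf n},e\rangle$$

is Borel. By (4), $\langle Fu^{\mathbf n},e\rangle$ and $\langle Fu^{\mathbf m},e\rangle$ differ by at most $\omega(1/k)^{1/2}$. Taking alternately the ultrafilter limit in $m_j$ and the upper limit in $n_j$ gives

$$|\varphi_k(u)-\langle h_k(u),e\rangle|\le\omega(1/k)^{1/2}.$$

Hence $\langle h(\cdot),e\rangle=\lim_k\varphi_k$ is Borel. Since $H$ is separable, $h$ and $\widetilde B$ are Borel. $\square$

**Lemma 8.** *For each $t>0$, there are $z\in P$ and a partition of $\mathbb N$ into finite intervals $I_1,I_2,\dots$ with the following property. If $u^j\to u$ in $P$, and every $u^j$ agrees with $z$ on the same infinite family of intervals $I_l$, then*

$$\limsup_j\|\widetilde Bu^j-\widetilde Bu\|_1\le2\omega(t).$$

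*Proof.* Choose a finite $t$-net $N_n$ in each $P_n$, and put $Z=\prod_nN_n$. By Lemma 3, there are decreasing dense open sets $U_l\subset Z$ such that the restriction of $\widetilde B$ to $\bigcap_lU_l$ is continuous.

Suppose that $I_1,\dots,I_{l-1}$ have been chosen. List as $s_1,\dots,s_m$ the finitely many possible strings on their union. Choose successively nonempty finite strings $t_1,\dots,t_m$ such that every element of $Z$ beginning with $s_it_1\cdots t_i$ belongs to $U_l$. Let $I_l$ be the set of positions occupied by $t_1\cdots t_m$, and let $z$ equal this string on $I_l$. Every element of $Z$ that agrees with $z$ on $I_l$ then belongs to $U_l$.

Given $(u^j)$, choose $c^j\in Z$ with $d_\infty(c^j,u^j)\le t$, keeping the coordinates in the given family of intervals. Every subsequence of $(c^j)$ has a further subsequence converging to some $c\in Z$, and $d_\infty(c,u)\le t$. The points $c^j$ and $c$ lie in $\bigcap_lU_l$, so $\widetilde Bc^j\to\widetilde Bc$ along that subsequence. Lemma 7(i) completes the proof. $\square$

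**Lemma 9.** *For each $\delta>0$, there are open sets $V_1,\dots,V_m$ covering $P$ and elements $g_1,\dots,g_m\in B(P_0)$ with the following property. For every $p\in P$ and every nonzero summable sequence $c_n\ge0$, some $u\in P_0$ satisfies*

$$\sum_nc_n\|u_n-p_n\|\le\delta\sum_nc_n,\qquad \|Bu-g_j\|_1<\delta\quad\text{for all $j$ with }p\in V_j. \tag{6}$$

*Proof.* Put $\gamma=\delta/8$, and choose $k$ with $1/k\le\gamma$ and $10\omega(1/k)\le\gamma$. Take $z$ and $(I_l)$ from Lemma 8 with $t=1/k$. With $\xi$ as in Lemma 6, define

$$p^\xi_n=(1-\xi_l)p_n+\xi_lz_n\quad(n\in I_l),\qquad G(p)=\mathbb E\,\widetilde Bp^\xi .$$

Almost surely $\xi_l=1$ for infinitely many $l$, and on those intervals $p^\xi$ equals $z$ for every $p$. Lemma 8 and the reverse Fatou lemma therefore give

$$\limsup_{p'\to p}\|G(p')-G(p)\|_1\le\gamma. \tag{7}$$

We may assume that $\sum c_n=1$. By Lemmas 6 and 7(i),

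$$\mathbb E\Big(\|\widetilde Bp^\xi-G(p)\|_1+\sum_nc_n\|p^\xi_n-p_n\|\Big)\le2\gamma .$$

Choose a realization for which the expression in parentheses is at most $2\gamma$, and apply Lemma 7(ii) with $N$ large. We obtain $u\in P_0$ with

$$\|Bu-G(p)\|_1<3\gamma,\qquad\sum_nc_n\|u_n-p_n\|<3\gamma. \tag{8}$$

In particular, for each $q\in P$ there is $g_q\in B(P_0)$ with $\|g_q-G(q)\|_1<3\gamma$. By (7), $q$ has an open neighborhood $V_q$ on which $\|G(\cdot)-G(q)\|_1<2\gamma$. Select a finite subcover. Then (8) implies (6). $\square$

The next definition allows $A$ to be defined on a smaller class of functions, such as the continuous ones.

*Definition 10.* A convex set $D$ of measurable functions $\Omega\to[0,1]$ is *admissible* if it contains $0$, is closed under $(x,y)\mapsto x\vee y$ and $x\mapsto1-x$, and is dense in $K$ for $\|\cdot\|_1$. We give $D$ the distance $\sup_\Omega|x-y|$.

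For a mapping defined on $K$, one takes for $D$ all measurable functions $\Omega\to[0,1]$. We can now state the main result.

**Theorem 11.** *Let $D$ be admissible, and let $A:D\to L^1$ be a uniformly continuous mapping whose range is precompact in measure. Let $\Theta:K\times K\to\mathbb R$, $f:K\to\mathbb R$, and $\eta:K\times K\to L^\infty$ satisfy (A1)–(A4). Assume that*

(i) *$\Theta$ and $f$ are uniformly continuous for $\|\cdot\|_1$;*

(ii) *there is $\kappa>0$ such that $|\eta(y,x)-\eta(y',x)|\le\kappa|y-y'|$ almost everywhere, for all $x,y,y'\in K$.*

*Then, for every $\varepsilon>0$, some $x\in D$ satisfies*

$$\Theta(x,y)+\langle Ax,\eta(y,x)\rangle+f(y)-f(x)\ge-\varepsilon,\quad\forall y\in K.$$

*Proof.* Replacing $\Theta(x,y)$ by $\Theta(x,y)+f(y)-f(x)$, we may assume that $f=0$. Let $\theta$ be a nondecreasing modulus of continuity of $\Theta$ in each variable. By (A4) and (ii), $\eta$ is also pointwise $\kappa$-Lipschitz in its second variable, and $|\eta(y,x)|\le\kappa|y-x|$.

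Put $Q=A(D)$, $w_g=1+|g|$, and $C=\sup_{g\in Q}\|w_g\|_1$. Fix $r,\delta\in(0,1)$.

*Step 1. A weighted resolvent.* For $g\in Q$, let

$$\Phi_g(x,y)=\Theta(x,y)+\langle g,\eta(y,x)\rangle+r\langle w_gx,y-x\rangle .$$

This bifunction satisfies (A1) and (A2) and is convex in $y$. By dominated convergence, it is continuous when $K$ is viewed as a subset of $L^2$. Lemma 2 gives $Tg\in K$ with

$$\Phi_g(Tg,y)\ge0,\quad\forall y\in K. \tag{9}$$

Let $g,h\in Q$, $v=Tg$, and $v'=Th$. We have the pointwise inequality

$$(w_gv-w_hv')(v'-v)\le-w_g|v-v'|^2+|g-h|. \tag{10}$$

Adding $\Phi_g(v,v')\ge0$ and $\Phi_h(v',v)\ge0$, and using (A2), (A4), and (10), we get

$$r\int w_g|Tg-Th|^2\,d\lambda\le(\kappa+1)\|g-h\|_1. \tag{11}$$

Suppose now that $S=\{|g-h|>t\}$ has measure at most $t$. Put

$$y=v1_S+v'1_{\Omega\setminus S},\qquad y'=v'1_S+v1_{\Omega\setminus S}.$$

By (ii), $\eta(y,v)=\eta(v',v)1_{\Omega\setminus S}=-\eta(y',v')$. By (A2), $\Theta(v,y)+\Theta(v',y')\le2\theta(t)$. Adding $\Phi_g(v,y)\ge0$ and $\Phi_h(v',y')\ge0$, and using (10) outside $S$, gives

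$$r\|Tg-Th\|_2^2\le2\theta(t)+(\kappa+2)t .$$

Thus $T$ is uniformly continuous from $(Q,d_0)$ into $L^1$.

*Step 2. Encoding by levels.* For a pair of functions $u_n=(a_n,b_n)$, write $|u_n|=|a_n|\vee|b_n|$ and $\|u_n\|=\sup_\Omega|u_n|$. Given a sequence $u$ of pairs with values in $[0,1]^2$, define

$$X_0(u)=0,\qquad X_n(u)=\big(X_{n-1}(u)\vee a_n\big)\wedge(1-b_n).$$

The mapping $(x,a,b)\mapsto(x\vee a)\wedge(1-b)$ is $1$-Lipschitz for the maximum norm on $\mathbb R^3$. Consequently, pointwise on $\Omega$,

$$|X_n(u)-X_n(u')|\le\max_{i\le n}|u_i-u_i'|,\qquad|X_n(u)-X_{n-1}(u)|\le|u_n|. \tag{12}$$

Let $M_1=1$ and $M_{n+1}=2^nM_n/\delta$. For $g\in Q$, put

$$m_n(g)=\min\{1,w_g/M_n\}\,(Tg,\,1-Tg).$$

On the set $\{w_g\ge M_n\}$, the step with the pair $m_n(g)$ sends every value to $Tg$. The step with any pair $m_i(g)$ leaves the value $Tg$ unchanged. The Lipschitz property above therefore gives, for every $u$,

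$$|X_{n+1}(u)-Tg|\le|u_n-m_n(g)|+|u_{n+1}-m_{n+1}(g)|\quad\text{on }\{w_g\ge M_n\}. \tag{13}$$

Since $|\min\{1,s/M\}-\min\{1,t/M\}|\le|s-t|/t$ for $s,t,M>0$, we also have

$$|m_n(h)-m_n(g)|\le\frac{|h-g|}{w_g}+|Th-Tg|. \tag{14}$$

By Step 1 and (14), $m_n$ is uniformly continuous from $(Q,d_0)$ into $L^1\times L^1$. As $Q$ is precompact in measure, $m_n(Q)$ is totally bounded. By the density of $D$, there is a mapping $d_n:Q\to D\times D$ with finite range such that

$$\int|d_n(g)-m_n(g)|\,d\lambda\le\frac{2^{-n}\delta}{M_{n+1}},\quad\forall g\in Q. \tag{15}$$

Let $P_n$ be the convex hull of $\{0\}\cup d_n(Q)$. Since $\int|m_n(g)|\,d\lambda\le C/M_n$,

$$\int|u_n|\,d\lambda\le\frac{C+1}{M_n},\quad\forall u_n\in P_n. \tag{16}$$

For $u\in P_0$, the sequence $X_n(u)$ is eventually equal to some $X(u)\in D$. By (12), the mapping $B=A\circ X:P_0\to Q$ is uniformly continuous for $d_\infty$.

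*Step 3. A finite-dimensional fixed point.* Take $V_j$ and $g_j\in Q$ from Lemma 9, and a continuous partition of unity $(\varphi_j)$ subordinate to $(V_j)$. Write $d(g)=(d_n(g))_n\in P$. Brouwer's theorem on the convex hull of $d(g_1),\dots,d(g_m)$ gives a point $p$ with

$$p=\sum_j\varphi_j(p)\,d(g_j). \tag{17}$$

Let $J=\{j:\varphi_j(p)>0\}$, and let $g$ be one of the $g_j$ with $j\in J$. Put

$$v=Tg,\qquad d\nu=w_g\,d\lambda,\qquad\Omega_0=\emptyset,\qquad\Omega_n=\{M_n\le w_g<M_{n+1}\}\quad(n\ge1).$$

The sets $\Omega_n$ partition $\Omega$. The numbers $c_n=\nu(\Omega_{n-1}\cup\Omega_n)$ have sum at most $2C$. Choose $u\in P_0$ satisfying (6) for these $p$ and $c_n$, and set $x=X(u)$. Then

$$\|Ax-g\|_1<\delta,\qquad\|g_j-g\|_1<2\delta\quad(j\in J),\qquad\sum_nc_n\|u_n-p_n\|\le2C\delta. \tag{18}$$

*Step 4. Comparison of $x$ and $v$.* By (12) and (16),

$$\int_{\Omega_n}|x-X_{n+1}(u)|\,d\nu\le M_{n+1}\sum_{i\ge n+2}\frac{C+1}{M_i}\le(C+1)2^{-n}\delta .$$

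Together with (13), this yields

$$\int|x-v|\,d\nu\le(C+1)\delta+\sum_{n\ge1}\int_{\Omega_{n-1}\cup\Omega_n}|u_n-m_n(g)|\,d\nu. \tag{19}$$

By (17),

$$|u_n-m_n(g)|\le\|u_n-p_n\|+\sum_{j\in J}\varphi_j(p)\,|d_n(g_j)-m_n(g_j)|+\sum_{j\in J}\varphi_j(p)\,|m_n(g_j)-m_n(g)| .$$

The first term contributes at most $2C\delta$ to (19), by (18). The second contributes at most $\delta$, by (15) and the bound $w_g<M_{n+1}$ on $\Omega_{n-1}\cup\Omega_n$.

For the third, note that each point of $\Omega$ lies in exactly two of the sets $\Omega_{n-1}\cup\Omega_n$. By (14), (11), (18), and the Cauchy–Schwarz inequality, its contribution is at most

$$2\max_{j\in J}\Big(\|g_j-g\|_1+\int|Tg_j-Tg|\,d\nu\Big)\le4\delta+2\Big(\frac{2C(\kappa+1)\delta}{r}\Big)^{1/2}.$$

Consequently,

$$\int(1+|g|)\,|x-v|\,d\lambda\le\sigma:=(3C+6)\delta+2\Big(\frac{2C(\kappa+1)\delta}{r}\Big)^{1/2}. \tag{20}$$

*Step 5. Conclusion.* By (18), (20), and (9), every $y\in K$ satisfies

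$$\begin{aligned}\Theta(x,y)+\langle Ax,\eta(y,x)\rangle&\ge\Theta(v,y)+\langle g,\eta(y,v)\rangle-\theta(\sigma)-\kappa\sigma-\kappa\delta\\&\ge-rC-\theta(\sigma)-\kappa\sigma-\kappa\delta .\end{aligned}$$

Choose first $r$ and then $\delta$ so small that the last expression is at least $-\varepsilon$. $\square$

For variational inequalities, we obtain exact solutions for a dense set of right-hand sides.

**Corollary 12.** *Let $A:K\to L^1$ be uniformly continuous, with range precompact in measure. Then, for a norm dense set of $h\in L^1$, some $x\in K$ satisfies $\langle Ax-h,y-x\rangle\ge0$ for all $y\in K$.*

*Proof.* The hypotheses are unchanged when a constant is subtracted from $A$, so it suffices to find such $h$ of arbitrarily small norm. Let $0<t<1/2$, let $x_0$ be a $t^2$-solution, and put $g=Ax_0$. Testing with $y=1_{\{g<0\}}$ gives

$$\int\big(g_+x_0+g_-(1-x_0)\big)\,d\lambda\le t^2 .$$

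Let $x$ equal $0$ where $x_0<t$, equal $1$ where $x_0>1-t$, and equal $x_0$ elsewhere. Let $g'$ equal $g$ on $\{g>0,\ x_0<t\}\cup\{g<0,\ x_0>1-t\}$ and $0$ elsewhere. Then $\|x-x_0\|_\infty\le t$, $\|g-g'\|_1\le t$, and $\langle g',y-x\rangle\ge0$ for all $y\in K$. So $h=Ax-g'$ has the required property, and $\|h\|_1\to0$ as $t\to0$. $\square$

We turn to the necessity of compactness in measure.

**Lemma 13.** *There are $k\in\mathbb N$, $c>0$, and a Lipschitz mapping $\Gamma:\ell_\infty\to\ell_\infty$ such that, for every $p\in\ell_\infty$, the vector $\Gamma p$ has entries in $[0,1]$, has at most $k$ nonzero entries, and satisfies $\|p-\Gamma p\|_\infty\ge c$.*

*Proof.* Apply Lemma 4 to $\Delta=\{p\in c_0:p\ge0,\ \sum p_n\le1\}$. We get a Lipschitz mapping $R:\Delta\to\Delta$ with $\|p-Rp\|_\infty\ge4c$ for some $c>0$.

For $p\in\ell_\infty$, let $\tau(p)$ be the least $\tau\ge0$ with $\sum(p_n-\tau)_+\le1$. The function $\tau$ is $1$-Lipschitz, so $\rho p=(p-\tau(p))_+$ is a $2$-Lipschitz retraction onto $\Delta$. Hence

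$$\|p-R\rho p\|_\infty\ge\tfrac12\|\rho p-R\rho p\|_\infty\ge2c .$$

Take $\Gamma p=(R\rho p-c)_+$ and any integer $k\ge1/c$. $\square$

**Theorem 14.** *For a nonempty bounded absolutely convex set $W\subset L^1$, the following are equivalent:*

(a) *the variational inequality on $K$ is approximately solvable for every uniformly continuous $A:K\to W$;*

(b) *it is approximately solvable for every Lipschitz $A:K\to W$;*

(c) *$W$ is precompact in measure.*

*Proof.* Theorem 11 gives (c)$\Rightarrow$(a), and (a)$\Rightarrow$(b) is clear. Suppose that (c) fails. After the substitution $x\mapsto2x-1$, we may work on the unit ball $K'$ of $L^\infty$.

Choose a $d_0$-separated sequence $(g_n)$ in $W$, and apply Lemma 5(i). Put

$$h_n=\tfrac12(g_{2n}-g_{2n-1})\in W,\qquad S_n=E_{2n-1}\cup E_{2n},\qquad u_n=h_n1_{\Omega\setminus S_n}.$$

The sets $S_n$ are disjoint, and $(u_n)$ is uniformly integrable and weakly null. Since $d_0(g_{2n},g_{2n-1})\le2\|u_n\|_1+\lambda(S_n)$, we have $\liminf\|u_n\|_1>0$. By Lemma 5(ii), after passing to a subsequence there are $\beta>0$ and $x_n\in K'$ with $\langle u_n,x_n\rangle=\beta$ and $\langle u_i,x_n\rangle=0$ for $i\ne n$.

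Take $k,c,\Gamma$ from Lemma 13, and put $\gamma=\beta/(8k)$. Passing to a further subsequence and writing $S=\bigcup_nS_n$, we may assume that, for some $d\ge0$ and all $n$,

$$\Big|\int_{S_n}|h_n|\,d\lambda-d\Big|\le\gamma,\qquad\int_S|u_n|\,d\lambda\le\gamma. \tag{21}$$

Choose $M$ such that the truncations $b_n$ of $u_n$ at $\pm M$ satisfy $\|u_n-b_n\|_1\le\gamma$. Along a further subsequence, $b_n\to b$ weakly in $L^2$ and $|\langle b_n-b,b_i-b\rangle|\le\gamma^2/2$ for $n\ne i$. As $(u_n)$ is weakly null, $\|b\|_1\le\gamma$. The inequalities (21) remain valid.

Put $s=d+4\gamma$. Let $x\in K'$, and suppose that $\langle h_n,x\rangle>s$ for $m\ge1$ indices $n$. For each of them, $\langle u_n,x\rangle>3\gamma$ and hence $\langle b_n-b,x\rangle>\gamma$. Summing over these indices gives

$$m^2\gamma^2\le\Big\|\sum(b_n-b)\Big\|_2^2\le4M^2m+\tfrac12m^2\gamma^2 .$$

Thus $m\le8M^2/\gamma^2$. It follows that

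$$p(x)=\big(\gamma^{-1}(\langle h_n,x\rangle-s)_+\big)_n,\qquad q(x)=\Gamma p(x)$$

have supports of uniformly bounded size. Both are therefore bounded Lipschitz mappings from $K'$ into $\ell_1$. For a sufficiently small constant $a>0$, the formula

$$Ax=a\sum_n\big(p_n(x)-q_n(x)\big)h_n \tag{22}$$

defines a Lipschitz mapping into $W$.

Fix $x$, write $p=p(x)$ and $q=q(x)$, and let $H=\{n:q_n>p_n\}$. This set has at most $k$ elements. Define $y\in K'$ by $y=\operatorname{sign}h_n$ on each $S_n$ and $y=k^{-1}\sum_{n\in H}x_n$ outside $S$. By (21),

$$\Big|\langle h_n,y\rangle-d-\frac\beta k1_H(n)\Big|\le3\gamma .$$

So $\langle h_n,y\rangle\ge s+\gamma$ for $n\in H$, and $\langle h_n,y\rangle\le s$ for $n\notin H$.

If $q_n>p_n$, then $\langle h_n,x-y\rangle\le\gamma(p_n-1)\le\gamma(p_n-q_n)$. If $p_n>q_n$, then $\langle h_n,x-y\rangle\ge\gamma p_n\ge\gamma(p_n-q_n)$. Therefore

$$\langle Ax,x-y\rangle\ge a\gamma\sum_n(p_n-q_n)^2\ge a\gamma c^2 .$$

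This bound does not depend on $x$, so (b) fails. $\square$

These results extend to constraint sets in arbitrary Banach spaces that are linear images of an order interval of continuous functions.

**Theorem 15.** *Let $\Omega$ be a compact Hausdorff space, $E$ a Banach space, and $S:C(\Omega)\to E$ a bounded linear operator. Put $D_0=\{x\in C(\Omega):0\le x\le1\}$. The following are equivalent:*

(a) *the variational inequality on $S(D_0)$ is approximately solvable for every uniformly continuous $A:S(D_0)\to E^*$;*

(b) *it is approximately solvable for every Lipschitz $A:S(D_0)\to E^*$;*

(c) *for every Radon probability $\lambda$ on $\Omega$, the set*

$$W_\lambda=\{g\in L^1(\lambda):g\lambda=S^*\varphi\text{ for some }\varphi\in E^*,\ \|\varphi\|\le1\}$$

*is precompact in measure.*

*Proof.* Clearly (a) implies (b).

Suppose that (c) fails for $\lambda$, and construct (22) with $W=W_\lambda$. Write $h_n\lambda=S^*\varphi_n$ with $\|\varphi_n\|\le1$. For $x\in D_0$, the coefficients in (22) are a Lipschitz $\ell_1$-valued function of the bounded sequence $(\varphi_n(Sx))_n$. Replacing $h_n$ by $\varphi_n$ in (22) therefore gives a Lipschitz mapping on $S(D_0)$. Since $D_0$ is dense in $K$ for $\|\cdot\|_1$, its variational inequality is not approximately solvable. Hence (b) implies (c).

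Now assume (c), let $A$ be uniformly continuous, and put $A'x=S^*A(Sx)$ for $x\in D_0$. We first reduce to a single measure. Choose inductively increasing separable closed unital subalgebras $F_j\subset C(\Omega)$ and mutually singular positive Radon measures $\lambda_j$, with $\lambda_1\ne0$ and $\|\lambda_j\|\le2^{-j}$, such that:

- the measures in $A'(D_0\cap F_j)$ are absolutely continuous with respect to $\mu_j=\lambda_1+\dots+\lambda_j$;
- their densities belong to the closure of $F_{j+1}$ in $L^1(\mu_j)$.

This is possible because $A'(D_0\cap F_j)$ is norm separable and $C(\Omega)$ is dense in $L^1(\mu_j)$.

Let $\lambda$ be the normalization of $\sum_j\lambda_j$, and let $F$ be the uniform closure of $\bigcup_jF_j$. The closure of $F$ in $L^1(\lambda)$ is a closed sublattice containing $1$. It therefore equals $L^1(\Sigma,\lambda)$ for some $\sigma$-algebra $\Sigma$.

Let $g$ be the $\lambda$-density of an element of $A'(D_0\cap F_i)$. For every $j\ge i$, each truncation of $g$ can be approximated in $L^1(\mu_j)$ by elements of $F$ with the same uniform bound. Since $\sum_{l>j}\|\lambda_l\|\to0$, it follows that $g\in L^1(\Sigma,\lambda)$.

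Thus, by continuity, $A'$ maps the admissible set $D=D_0\cap F$ into $L^1(\Sigma,\lambda)$. Its range lies in a multiple of $W_\lambda$. Theorem 11 gives $x\in D$ such that the density $g$ of $A'x$ satisfies $\langle g,1_{\{g<0\}}-x\rangle\ge-\varepsilon$. Consequently,

$$\langle A(Sx),Sy-Sx\rangle=\langle g,y-x\rangle\ge-\varepsilon,\quad\forall y\in D_0.\qquad\square$$

**Corollary 16.** *Let $E$ be a Banach lattice and $e\ge0$. Every variational inequality on $[0,e]$ with a uniformly continuous mapping into $E^*$ is approximately solvable if and only if $[0,e]$ is totally bounded for each seminorm $x\mapsto\varphi(|x|)$, $0\le\varphi\in E^*$. The same holds with Lipschitz mappings. In particular, the unit ball of $C(\Omega)$ has this property if and only if the compact space $\Omega$ is scattered.*

*Proof.* We may assume that $e\ne0$. By Kakutani's theorem [18], there is an injective lattice homomorphism $S:C(\Omega)\to E$ onto the ideal generated by $e$, with $S(D_0)=[0,e]$. For $\varphi\ge0$ and $\mu=S^*\varphi$, we have $\varphi(|Sx|)=\int|x|\,d\mu$. So the stated total boundedness holds exactly when every such $\mu$ is purely atomic.

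If this is the case, then $W_\lambda$ is a bounded set of functions supported on the atoms of $\lambda$. Such a set is precompact in measure.

Otherwise, take $\varphi\ge0$ such that $\mu$ is a probability that is not purely atomic. If $|g|\le1$, the functional $Sx\mapsto\int gx\,d\mu$ is dominated by $\varphi(|\cdot|)$, and so extends to $E$ with norm at most $\|\varphi\|$. Thus $W_\mu$ contains a positive multiple of the unit ball of $L^\infty(\mu)$. It is therefore not precompact in measure.

Theorem 15 now gives the equivalence. For the last assertion, the unit ball of $C(\Omega)$ is a translate of an order interval, and all Radon measures on $\Omega$ are purely atomic exactly when $\Omega$ is scattered [19]. $\square$

*Remark 17.* Three features of Theorem 11 cannot be removed. Take $\Omega=\mathbb N$ and $\lambda(\{n\})=2^{-n}$, so that every bounded subset of $L^1$ is precompact in measure. Let $R:K\to K$ be given by Lemma 4, with $\|x-Rx\|_\infty\ge c>0$.

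(i) Exact solutions need not exist. For $A=I-R$, we have $\langle Ax,Rx-x\rangle<0$ for every $x\in K$.

(ii) Continuity of $A$ is not enough. For each $x$, some $g$ in the unit ball of $L^1$ satisfies $\langle g,x-Rx\rangle>c/2$, and this inequality persists near $x$. A partition of unity gives a bounded continuous $A$ with $\langle Ax,x-Rx\rangle>c/2$ on $K$.

(iii) The order interval cannot be replaced by the unit ball of $L^2$. Apply Lemma 4 to that ball, obtaining $R'$. Then $A=I-R'$ is Lipschitz and its range is precompact in measure, while $\langle Ax,x-R'x\rangle=\|x-R'x\|_2^2$ is bounded away from zero.

The proof of Theorem 11 is nonconstructive. It gives no iterative algorithm or complexity bound.
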